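# Optimal Hypothesis Selection in Instance-Adaptive Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In hypothesis selection, a learner sees samples from an unknown distribution $P$ and must choose one of $n$ known distributions $H_1,\dots,H_n$. With probability $1-\delta$, its choice should be within total variation distance $\alpha\cdot\mathsf{OPT}+\epsilon$ of $P$, where $\mathsf{OPT}$ is the distance of the best candidate. Aliakbarpour, Bun, and Smith obtained the optimal factor $\alpha=3$ in time $\tilde O(n/(\delta^3\epsilon^3))$. The best bound since then is $\tilde O(n/(\delta\epsilon^2))$ in their access model, and $O(n\log(n/\delta)/\epsilon^2)$ if the learner can also sample the candidates and evaluate their densities.

We improve both bounds while keeping $\alpha=3$ and the optimal sample size. In the original model we obtain time $\tilde O(n\log(1/\delta)/\epsilon^2+n\min\{n,1/\delta\})$, and we show that this is optimal up to logarithmic factors. In both models we replace $n/\epsilon^2$ by $\sum_i\max\{\epsilon,\Delta_i\}^{-2}$, for gaps $\Delta_i\ge\|H_i-P\|_{\mathrm{TV}}-3\,\mathsf{OPT}$ that the learner does not know. Thus only nearly acceptable candidates cost $1/\epsilon^2$ time. In the stronger model we also replace $\log n$ in the sample complexity by a local entropy, with no asymptotic loss in the worst case.

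## 1 Introduction

Suppose that we hold samples from a distribution $P$ and a list $\mathcal H=\{H_1,\dots,H_n\}$ of models for it, none of which need be exact. Hypothesis selection asks for an $\hat H\in\mathcal H$ with $\|\hat H-P\|_{\mathrm{TV}}\le\alpha\cdot\mathsf{OPT}+\epsilon$, where $\mathsf{OPT}=\min_i\|H_i-P\|_{\mathrm{TV}}$. The minimum distance estimate achieves $\alpha=3$ with probability $1-\delta$ from $s=O(\log(n/\delta)/\epsilon^2)$ samples [Yat85, DL01]. A smaller factor requires a sample size that grows with the domain [BKM19, AACS26].

The time needed for $\alpha=3$ has fallen in several steps. Mahalanabis and Štefankovič [MS08] made it quadratic in $n$. Aliakbarpour, Bun, and Smith [ABS24] gave the first almost linear bound, $\tilde O(n/(\delta^3\epsilon^3))$, and asked whether $O(ns)$ is possible. Aamand, Aliakbarpour, Chen, and Silwal [AACS26] reached $\tilde O(n/(\delta\epsilon^2))$. These algorithms need to see the hypotheses only through their Scheffé sets. Recently, Zou [Zou26] and Aamand et al. [AAC+26] achieved $O(ns)$ by sampling from the hypotheses and evaluating their densities.

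Each of these bounds charges at least $1/\epsilon^2$ to every hypothesis, however badly it fits. In the almost linear bounds based on Scheffé sets, the charge is further multiplied by a power of $1/\delta$. This raises the following question:

*Can a learner with $\alpha=3$ pay for high precision only on the hypotheses that are nearly acceptable, and pay for confidence separately?*

We show that it can. Fix an optimal hypothesis $H_{i^*}$. Define the *gap* of $H_i$, and the number of hypotheses with gap at most $\beta$, by

$$\Delta_i:=\max\{0,\ \|H_i-H_{i^*}\|_{\mathrm{TV}}-2\,\mathsf{OPT}\},\qquad N(\beta):=|\{i:\Delta_i\le\beta\}|.$$

The triangle inequality gives $\Delta_i\ge\|H_i-P\|_{\mathrm{TV}}-3\,\mathsf{OPT}$. Our bounds are stated in terms of

$$\Lambda:=\sum_{i=1}^n\frac1{\max\{\epsilon,\Delta_i\}^2},\qquad D:=\sum_{h\ge0}3^{-h}\ln N(2^h\epsilon).$$

We always have $n\le\Lambda\le n/\epsilon^2$ and $D\le\frac32\ln n$. The algorithms are given none of these quantities. Table 1 compares the results.

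**Table 1:** Algorithms with $\alpha=3$. Here $s=\Theta(\log(n/\delta)/\epsilon^2)$.

| Result | Access | Time | Samples |
|---|---|---|---|
| [MS08] | Scheffé | $\tilde O(n^2+ns)$ | $s$ |
| [ABS24] | Scheffé | $\tilde O(n/(\delta^3\epsilon^3))$ | $s$ |
| [AACS26] | Scheffé | $\tilde O(n/(\delta\epsilon^2))$ | $s$ |
| **This work: Theorem 1** | Scheffé | $\tilde O(\Lambda\log\frac1\delta+n\min\{n,\frac1\delta\})$ | $s$ |
| [Zou26, AAC+26] | density | $O(ns)$ | $s$ |
| **This work: Theorem 2** | density | $\min\{O(ns),\ \tilde O(\Lambda\log\frac1\delta)\}$ | $O((D+\log\frac1\delta)/\epsilon^2)$ |

**Importance of adapting to the instance.** Hypothesis selection is often applied to a fine cover of a parametric family, and most of such a cover is far from $P$. For example, take the Gaussians $\mathcal N(\mu,I_3)$ with $\mu$ on a grid of spacing $\epsilon$ in $[0,1]^3$, so that $n=\Theta(\epsilon^{-3})$. Total variation distance is comparable to the distance between means, so $N(\beta)=O((\mathsf{OPT}+\beta)^3/\epsilon^3)$ for $\beta\ge\epsilon$. Hence

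$$\Lambda=n+\int_\epsilon^1 2\beta^{-3}N(\beta)\,d\beta=O\big(n\,(1+\mathsf{OPT}^3/\epsilon^2)\big).$$

For constant $\delta$ and any $P$ with $\mathsf{OPT}\le\epsilon^{2/3}$, our running time is $\tilde O(n)$, whereas the earlier bounds are at least $n/\epsilon^2=\Theta(n^{5/3})$. This range allows $\mathsf{OPT}\gg\epsilon$, where the value of $\alpha$ matters most. If $\mathsf{OPT}=O(\epsilon)$, then $D=O(1)$ and the $\log n$ term also disappears from the sample complexity.

### 1.1 Problem Setup

The learner can always draw independent samples from $P$. We consider two ways of accessing $\mathcal H$.

1. **Scheffé access**, the model of [DL01, ABS24]. For any $x,i,j$, the learner can ask whether $H_i(x)>H_j(x)$. It can also ask for the mass that any $H_k$ gives to the Scheffé set of any two hypotheses (see Section 2).
2. **Density access**, the model of [Zou26, AAC+26]. The learner can sample from any $H_i$ and evaluate any density $H_i(x)$.

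Queries, arithmetic operations, and random draws take unit time. Sample complexity counts the samples from $P$. We assume $n\ge2$ and $\epsilon,\delta\in(0,1/2]$.

**Definition 1.1.** A hypothesis is *acceptable* if its distance to $P$ is at most $3\,\mathsf{OPT}+\epsilon$. A *$(3,\epsilon,\delta)$-proper learner* returns an acceptable member of $\mathcal H$ with probability at least $1-\delta$, for all $P$ and $\mathcal H$.

### 1.2 Main theorems

**Theorem 1.** *Under Scheffé access, there is a $(3,\epsilon,\delta)$-proper learner that draws $O(\log(n/\delta)/\epsilon^2)$ samples. With probability at least $1-\delta$, it returns an acceptable hypothesis in time*

$$O\Big(\big(\Lambda\log(1/\delta)+n\min\{n,1/\delta\}\big)\log^3(n/\epsilon)\Big).$$

*On every run, this time bound holds with $n/\epsilon^2$ in place of $\Lambda$.*

**Theorem 2.** *Under density access, there is a $(3,\epsilon,\delta)$-proper learner that, with probability at least $1-\delta$, returns an acceptable hypothesis using*

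$$O\Big(\frac{D+\log(1/\delta)}{\epsilon^2}\Big)\ \text{samples}\qquad\text{and}\qquad O\Big(\Lambda\,\log\frac1\epsilon\,\log\frac n{\delta\epsilon}\Big)\ \text{time}.$$

*On every run, it uses $O(\log(n/\delta)/\epsilon^2)$ samples and $O(n\log(n/\delta)/\epsilon^2)$ time.*

For the lower bounds, we count samples as queries. A learner *needs $q$ queries* on an instance if it makes more than $q$ of them with probability at least $1/4$.

**Theorem 3.** *Let $n\ge4$, $\epsilon\le1/100$, and $\delta\le1/20$. Fix a $(3,\epsilon,\delta)$-proper learner that works over every finite domain.*

*(a) Under either kind of access, for all $\Delta_2,\dots,\Delta_n\in(\epsilon,1/4]$, the learner needs $\Omega\big(\log(1/\delta)\sum_{i\ge2}\Delta_i^{-2}\big)$ queries on some instance with gaps $0,\Delta_2,\dots,\Delta_n$.*

*(b) Under Scheffé access, the learner needs $\Omega(n\min\{n,1/\delta\})$ queries on some instance.*

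Take $\Delta_i=2\epsilon$ in (a). Theorems 1 and 3 then show that, up to a factor $O(\log^3(n/\epsilon))$, the worst-case time complexity in the model of [ABS24] is

$$\frac{n\log(1/\delta)}{\epsilon^2}+n\min\Big\{n,\frac1\delta\Big\}.$$

For instance, at $\delta=\epsilon^2$ the bounds of [ABS24], [AACS26], and Theorem 1 are $\tilde O(n/\epsilon^9)$, $\tilde O(n/\epsilon^4)$, and $\tilde O(n/\epsilon^2)$. In that model, the time $O(ns)$ sought in [ABS24] is attainable up to logarithms when $\delta\ge\epsilon^2$, but not for all $\delta$.

**Remark 4.** Part (a) concerns the hardest instance with a given list of gaps. We do not claim optimality on each individual instance, or that our logarithmic factors are optimal. Part (b) does not cover learners that can sample from the hypotheses. Theorem 2 matches the worst-case bounds of [Zou26, AAC+26], and its improvement is instance by instance.

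### 1.3 Other related work

Several ingredients come from earlier algorithms for this problem. Testing the most distant pair first is due to [MS08]. After computing all pairwise distances, their algorithm needs only $O(n)$ Scheffé tests, which already gives the worst-case bound of Theorem 1 for $\delta\le1/n$. From [ABS24] we take the ideas of raising lower bounds on the distances to $P$ and of returning a random hypothesis among those with low bounds. Searching over a threshold appears in [ABS24, AACS26]. Using few samples in the early rounds of a tournament appears in [AAC+23], with a larger $\alpha$. Theorem 2 calls the weighted-median scores of [Zou26, AAC+26] as a subroutine. Related methods give efficient improper learners with factor $2$ [KST26, AAC+26].

Sums of inverse squared gaps are familiar from best-arm identification [EMM06], and Theorem 3(a) uses the change-of-measure argument of that literature [MT04, KCG16]. Sample bounds in terms of local entropy go back to Le Cam and Birgé [LeC73, Bir83]. The new point here is to obtain such bounds together with the optimal factor and a fast algorithm.

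## 2 Preliminaries

**Notation:** We write $r_i=\|H_i-P\|_{\mathrm{TV}}$ and $d_{ij}=\|H_i-H_j\|_{\mathrm{TV}}$, so $r_{i^*}=\mathsf{OPT}$. We often identify a hypothesis with its index. In our own bounds, $\tilde O$ hides only powers of $\log(n/\epsilon)$.

**Scheffé sets:** For $i>j$, let $S_{ij}=\{x:H_i(x)>H_j(x)\}$, and let $S_{ji}$ be its complement. Then $d_{ij}=H_i(S_{ij})-H_j(S_{ij})$ for all $i\ne j$. Under Scheffé access, a distance $d_{ij}$ therefore costs $O(1)$ time and no samples.

**Semi-distances:** We use the signed version $w_{ij}=H_i(S_{ij})-P(S_{ij})$. It satisfies

$$w_{ij}\le r_i,\qquad w_{ij}+w_{ji}=d_{ij}.\tag{1}$$

**Lower bounds on distances:** Our algorithms keep numbers $B_1,\dots,B_n$ that start at zero and never decrease. They are *valid* if $B_j\le r_j$ for all $j$. We write $A(v)=\{j:B_j<v\}$, evaluated at the current values.

## 3 Overview of our techniques

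### 3.1 Background: why elimination does not suffice

A best-arm algorithm estimates each mean coarsely and discards the arms that are clearly worse. Here the distances $r_j$ cannot be estimated from a domain-independent number of samples. We can only bound them from below, and $H_{i^*}$ may have a larger lower bound than many inferior hypotheses. If we discard it, a factor $3$ relative to the survivors can become a factor $9$ overall. So every hypothesis must remain available as a potential optimum, although we cannot afford to examine every hypothesis precisely.

### 3.2 The selection algorithm

It suffices to find $a$ with $d_{ai^*}\le2\,\mathsf{OPT}+\epsilon$. Suppose that our candidates have lower bounds below a threshold $v$, and that some $j$ has $B_j\ge v+\beta$. If $j$ is optimal, then $\mathsf{OPT}\ge v+\beta$, so the coarse inequality $d_{aj}\le v+r_j+\beta$ already gives $d_{aj}\le2\,\mathsf{OPT}$. If $j$ is not optimal, we need no guarantee about it. In both cases, precision $\beta$ suffices for $j$.

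We build this observation into a *filter*, which raises lower bounds until almost all of $A(v)$ is close to $H_{i^*}$. A binary search chooses $v$. In each stage we also run the filter at a threshold above the whole search interval. This extra call ensures that, for the rest of the run, only $O(N(21\beta))$ hypotheses have bounds below $v+\beta$. Summing over $\beta$ gives $\Lambda$ and $D$.

### 3.3 The two filters

Under Scheffé access, failure probability $\delta$ requires checking each $j$ against about $1/\delta$ random candidates. We carry out these checks using distances between hypotheses, and consult the sample only for the farthest candidate. That one test either removes the candidate or raises $B_j$ enough to account for the whole batch. This is why $1/\delta$ and $1/\epsilon^2$ add instead of multiplying.

Under density access, we compute weighted-median scores on the nested sets $A(v+2\beta)$, each at its own precision $\beta$.

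### 3.4 The lower bound in $\delta$

We give each member of a set $U$ of about $1/\delta$ hypotheses a hidden partner in the remaining set $V$. Any partner might be optimal, in which case its mate in $U$ is unacceptable. Guessing in $U$ is therefore too risky. On the other hand, if some $u\in U$ has no partner, then $u$ might be optimal and all of $V$ unacceptable. The learner must thus find a constant fraction of the partners, at a cost of $\Omega(n)$ queries each. The main work is to realize this structure with distributions for which samples and density comparisons reveal nothing.

## A The selection algorithm

Both learners run Algorithm 1. They differ only in the procedure FILTER$(v,g)$, which may increase the $B_j$.

**Algorithm 1** SELECT-HYPOTHESIS

```
1: B_j ← 0 for all j;  ℓ ← 0;  g ← 1/3;  F ← [n]
2: while 6g > ε do
3:     FILTER(ℓ + 6g, g)          ▷ makes later stages cheap
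4:     FILTER(ℓ + g, g)           ▷ binary search step
5:     if A(ℓ + g) = ∅ then ℓ ← ℓ + g
6:     else F ← A(ℓ + g)
7:     g ← 2g/3
8: return H_a for a uniformly random a ∈ F
```

An iteration of the loop is a *stage*. There are $K=O(\log(1/\epsilon))$ stages. Let $\ell_t$ and $g_t=\frac13(\frac23)^t$ be the values at the start of stage $t=0,\dots,K-1$. Every stage has $g_t>\epsilon/6$.

**Definition A.1.** Fix $\rho\in[0,1/2]$. In a call FILTER$(v,g)$, a hypothesis $a$ is *far* if $d_{ai^*}>2\max\{\mathsf{OPT},v+g\}$. The call *succeeds* if, when it returns, the $B_j$ are valid and at most $\rho|A(v)|$ members of $A(v)$ are far.

**Lemma A.2.** *If all calls succeed, then $\ell\le\mathsf{OPT}$ throughout, $\ell+3g$ does not increase from stage to stage, and all but a $\rho$ fraction of the final set $F$ is acceptable.*

*Proof.* We show by induction that, between stages, $\ell\le\mathsf{OPT}$ and all but a $\rho$ fraction of $a\in F$ satisfy

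$$d_{ai^*}\le2\max\{\mathsf{OPT},\ell+3g\}.\tag{2}$$

This holds initially because $\ell+3g=1$.

If Line 5 finds an empty set, validity gives $\mathsf{OPT}\ge B_{i^*}\ge\ell+g$. Both $F$ and the value of $\ell+3g$ are then unchanged by the stage.

Otherwise, the new value of $\ell+3g$ is the old value of $\ell+2g$. Then (2) is exactly the guarantee of the call in Line 4.

At the end $6g\le\epsilon$, so (2) gives $r_a\le\mathsf{OPT}+2(\mathsf{OPT}+3g)\le3\,\mathsf{OPT}+\epsilon$. ∎

**Lemma A.3.** *If all calls succeed, then at the start of each call FILTER$(v,g)$,*

$$|A(v+\beta)|\le2N(21\beta)\quad\text{for all }\beta\ge g,\tag{3}$$

$$\Phi:=\sum_{j=1}^n\max\{g,B_j-v\}^{-2}=O(\Lambda).\tag{4}$$

*Proof.* Let the call belong to stage $u$. If $\beta\ge1/3$, then $N(21\beta)=n$ and (3) is trivial.

Otherwise $g_u\le\beta<g_0$, so $u\ge1$. Let $t<u$ be the largest index with $g_t\ge\beta$. Then $g_{t+1}\le\beta$, so $g_t\le3\beta/2$. By Lemma A.2 and $3g_u\le2g_t$,

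$$v+\beta\le(\ell_u+3g_u)+3g_u+\beta\le\ell_t+6g_t.$$

The $B_j$ never decrease. Hence $A(v+\beta)$ is contained in the set $A(\ell_t+6g_t)$ as it stood after Line 3 of stage $t$. At least half of the members $a$ of that set satisfy

$$d_{ai^*}\le2\max\{\mathsf{OPT},\ell_t+7g_t\}\le2\,\mathsf{OPT}+14g_t\le2\,\mathsf{OPT}+21\beta.$$

These members have $\Delta_a\le21\beta$, which proves (3). Finally, since $g>\epsilon/6$,

$$\Phi=\int_g^\infty\frac{2|A(v+\beta)|}{\beta^3}\,d\beta\le2\int_g^\infty\frac{2N(21\beta)}{\beta^3}\,d\beta=2\sum_i\max\Big\{g,\frac{\Delta_i}{21}\Big\}^{-2}\le2\cdot21^2\Lambda.\qquad∎$$

## B The filter for Scheffé access

**Estimating semi-distances:** For each $h\ge0$ with $\tau_h:=2^h\epsilon/12\le1$, put

$$s_h=\Big\lceil\frac{\ln(2^{h+3}n^2/\delta)}{2\tau_h^2}\Big\rceil.$$

At the start, the learner draws $\max_h s_h=O(\log(n/\delta)/\epsilon^2)$ samples. Let $\mathcal E$ be the event that, for every $h$ and every Scheffé set $S$, the frequency of $S$ among the first $s_h$ samples is within $\tau_h$ of $P(S)$. Up to complements there are at most $n^2/2$ such sets. Hoeffding's inequality therefore bounds the probability that $\mathcal E$ fails by $\sum_h\delta/2^{h+3}\le\delta/4$.

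To *estimate $w_{aj}$ at precision* $\tau\in[\epsilon/12,1]$, we use the first $s_h$ samples, for the largest $h$ with $\tau_h\le\tau$. This takes time $O(J/\tau^2)$, where $J=\log(n/(\delta\epsilon))$. On $\mathcal E$ the error is at most $\tau$, however $a$, $j$, and $\tau$ were chosen.

**Algorithm 2** FILTER$(v,g)$ for Scheffé access, with $k=\lceil(4/\delta)\ln(16nK/\delta)\rceil$

```
 1: repeat                                        ▷ one pass
 2:     m ← |A(v)|
 3:     for j = 1, …, n do                        ▷ the turn of j
 4:         while A(v) ≠ ∅ do
 5:             R ← A(v) if |A(v)| ≤ k; otherwise
                    k independent uniform draws from A(v)
 6:             a ← a member of R maximizing d_aj
 7:             if d_aj ≤ 2·max{B_j, v + g} then end the turn
 8:             τ ← max{g, B_j − v}/2
 9:             ŵ ← estimate of w_aj at precision τ
10:             if ŵ ≥ v + τ then B_a ← v         ▷ a leaves A(v)
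11:             else B_j ← d_aj/2 and end the turn
12: until A(v) = ∅ or |A(v)| > m/2
```

Both updates increase a bound and keep it at most $1$. Hence $\tau\in[\epsilon/12,1/2]$ on every run. We store $A(v)$ in an array with a table of positions, as in [ABS24, Appendix D], so deletion and sampling take constant time.

*Proof of Theorem 1.* We use Definition A.1 with $\rho=\delta/2$. Every pass except the last at least halves $|A(v)|$ and leaves the set nonempty. A call therefore has at most $1+\log_2n\le n$ passes.

**The bounds stay valid.** Assume $\mathcal E$. If the update in Line 10 is made, then $r_a\ge w_{aj}\ge v$. If Line 11 is executed, then

$$w_{aj}<v+2\tau=\max\{v+g,B_j\}<d_{aj}/2,$$

where the last inequality holds because the test in Line 7 failed. By (1), $r_j\ge w_{ja}=d_{aj}-w_{aj}>d_{aj}/2$.

**Few survivors are far.** Call an execution of Line 5 with $j=i^*$ *unlucky* if more than a $\delta/4$ fraction of the current $A(v)$ is far, but $R$ contains no far hypothesis. Given the past, this has probability at most $e^{-k\delta/4}$.

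Each iteration of the while loop either removes a member of $A(v)$ or ends a turn. So a call has at most $2n$ iterations with $j=i^*$. Over the $2K$ calls, the probability of any unlucky execution is at most $4nKe^{-k\delta/4}\le\delta/4$.

Assume that $\mathcal E$ holds and that no execution is unlucky. Consider a call that returns with $A(v)\ne\emptyset$. In its last pass, the turn of $i^*$ ended in Line 7 or Line 11. In either case, at the end of that turn every $a'\in R$ satisfied

$$d_{a'i^*}\le2\max\{B_{i^*},v+g\}\le2\max\{\mathsf{OPT},v+g\}.$$

Thus $R$ had no far member. When it was drawn, $A(v)$ therefore had at most $\delta m/4$ far members. The set only shrinks, and it has more than $m/2$ members on return. At most a $\delta/2$ fraction of them are far, so the call succeeds. A call that returns with $A(v)=\emptyset$ succeeds by validity alone.

**Overall error probability.** All calls succeed with probability at least $1-\delta/2$. By Lemma A.2, the final random choice then fails with probability at most $\delta/2$.

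**Running time.** A call has $O(n\log n)$ iterations of the while loop. Apart from Line 9, each takes time

$$O(\min\{n,k\})=O\big(\min\{n,1/\delta\}\log(n/\epsilon)\big).$$

For Line 9, evaluate $A(v)$, $B_j$, and $\Phi$ at the start of the call. There are two kinds of estimates.

- At most $|A(v)|$ estimates lead to the update in Line 10. Each costs $O(J/g^2)$, and $|A(v)|/g^2\le\Phi$.
- For each $j$, at most one estimate per pass leads to Line 11. Since $B_j$ only grows, it costs $O(J\max\{g,B_j-v\}^{-2})$.

The estimates in one call thus cost $O(J\Phi\log n)$. If all calls succeed, then $\Phi=O(\Lambda)$ by (4). On every run, $\Phi\le n/g^2\le36n/\epsilon^2$. Summing over the $2K$ calls and using $J=O(\log(n/\epsilon)\log(1/\delta))$ gives both time bounds. ∎

## C The filter for density access

The next lemma is due to Zou [Zou26, Corollary 3.8]; see also [AAC+26]. Section C.1 recalls its proof for completeness.

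**Lemma C.1.** *Given a nonempty $C\subseteq[n]$ and $\beta,\eta\in(0,1]$, a procedure SCORES$(C,\beta,\eta)$ uses $T=O(\log(3|C|/\eta)/\beta^2)$ fresh samples and $O(|C|T)$ time, and returns numbers $(L_i)_{i\in C}$. With probability at least $1-\eta$, for all $i,j\in C$,*

$$L_i\le r_i\qquad\text{and}\qquad d_{ij}\le L_i+L_j+\beta.\tag{5}$$

**Algorithm 3** FILTER$(v,g)$ for density access

```
1: for β = g, 2g, 4g, …, as long as β ≤ 1, do
2:     C ← A(v + 2β)
3:     if C ≠ ∅ then
4:         L ← SCORES(C, β, δε/(72β))
5:         B_j ← max{B_j, L_j} for all j ∈ C
```

*Proof of Theorem 2.* We use Definition A.1 with $\rho=0$.

**Overall error probability.** We have $\sum_t1/g_t\le3/g_{K-1}<18/\epsilon$. So the probability that (5) ever fails is at most

$$2\sum_t\sum_{k\ge0}\frac{\delta\epsilon}{72\cdot2^kg_t}\le\delta.$$

Assume that it never fails. Then the $B_j$ stay valid.

**No survivor is far.** Let $a\in A(v)$ when a call returns. Then $a$ belonged to every set $C$ of the call, and all its scores were below $v$.

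The last value of $\beta$ exceeds $1/2$, and $B_{i^*}\le1$, so $i^*$ belongs to the last set $C$. Consider the first $\beta$ for which $i^*\in C$. Either $\beta=g$, or $i^*$ was absent from the previous set, in which case $\mathsf{OPT}\ge B_{i^*}\ge v+\beta$. In both cases $v+\beta\le\max\{\mathsf{OPT},v+g\}$. By (5),

$$d_{ai^*}\le L_a+L_{i^*}+\beta\le v+\mathsf{OPT}+\beta\le2\max\{\mathsf{OPT},v+g\}.$$

Every call therefore succeeds, and the output is acceptable by Lemma A.2.

**Sample complexity.** Put $N_h=N(2^h\epsilon)$. Say that an invocation of SCORES has *level* $h$ if $2^{h-1}\epsilon<42\beta\le2^h\epsilon$. Levels satisfy $3\le h=O(\log(1/\epsilon))$.

A call to FILTER contains at most one invocation of level $h$, and only if $\epsilon/6<g\le2^h\epsilon/42$. There are thus $O(h)$ invocations of level $h$. By (3), each has $|C|\le2N(42\beta)\le2N_h$, and so uses

$$T=O\big(4^{-h}\epsilon^{-2}(h+\log(N_h/\delta))\big)$$

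samples. Since $h4^{-h}=O(3^{-h})$, the total is $O((D+\log(1/\delta))/\epsilon^2)$.

**Running time.** The invocations of SCORES take total time

$$O\Big(\sum_h h\,\frac{N_h}{4^h\epsilon^2}\,\big(h+\log(N_h/\delta)\big)\Big).\tag{6}$$

Moreover,

$$\sum_{h\ge0}\frac{N_h}{4^h\epsilon^2}=\sum_i\ \sum_{h\ge0:\,2^h\epsilon\ge\Delta_i}(2^h\epsilon)^{-2}\le\frac43\Lambda.$$

Hence (6) is $O(\Lambda\log(1/\epsilon)\log(n/(\delta\epsilon)))$. All other work takes time $O(n\log^2(1/\epsilon))$, which is within this bound because $\Lambda\ge n$.

**Bounds on every run.** We always have $|C|\le n$, so the sample count and (6) always hold with $n$ in place of $N_h$. Since $\sum_h h^24^{-h}$ converges, this gives $O(\log(n/\delta)/\epsilon^2)$ samples and $O(n\log(n/\delta)/\epsilon^2)$ time. ∎

### C.1 Proof of Lemma C.1

Let $\theta=\beta/12$ and $T=\lceil5\theta^{-2}\ln(3|C|/\eta)\rceil$. Start with the uniform probability vector $q$ on $C$, and run $T$ rounds.

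In a round, let $\bar H=\sum_iq_iH_i$, and let $M(x)$ be the lower $q$-weighted median of the values $H_i(x)$. Then $M\le2\bar H$. Let $f_i(x)$ be the sign of $H_i(x)-M(x)$. On ties, use a common value in $[-1,1]$ for which $\sum_iq_if_i(x)=0$; one exists because $M(x)$ is a median. Draw $X\sim P$ and $Y\sim\bar H$, and set

$$\gamma_i=\frac12\Big(f_i(X)-f_i(Y)\frac{M(Y)}{\bar H(Y)}\Big),\qquad e_i=\frac12+\frac{M(Y)/2-\min\{H_i(Y),M(Y)\}}{\bar H(Y)}.$$

Both numbers lie in $[-3/2,3/2]$. Update $q_i\leftarrow q_i(1+\theta\gamma_i)$. The vector $q$ remains a probability vector because $\sum_iq_i\gamma_i=0$. With linear-time weighted selection, a round takes time $O(|C|)$.

Write $\langle\cdot\rangle$ for the average over rounds. The final $q_i$ is at most $1$, and $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. Therefore

$$\langle\gamma_i\rangle\le\frac{\ln|C|}{\theta T}+\frac94\theta\le3\theta.$$

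Let $\sigma_i=\frac12\|H_i-M\|_1$. Conditionally on the earlier rounds,

$$\mathbf E[e_i]=\sigma_i=\frac12\int f_i\,(H_i-M)\le r_i+\mathbf E[\gamma_i].$$

By the Azuma–Hoeffding inequality, each one-sided deviation by $\theta$ of $\langle\gamma_i\rangle$ or $\langle e_i\rangle$ from its average conditional mean has probability at most $e^{-2T\theta^2/9}\le\eta/(3|C|)$. So with probability at least $1-\eta$, for all $i\in C$,

$$\langle\sigma_i\rangle\le r_i+4\theta\qquad\text{and}\qquad|\langle e_i\rangle-\langle\sigma_i\rangle|\le\theta.$$

Return $L_i=\langle e_i\rangle-5\theta$. Then $L_i\le r_i$, and $d_{ij}\le\langle\sigma_i\rangle+\langle\sigma_j\rangle\le L_i+L_j+12\theta$. ∎

## D Lower bounds

### D.1 Hiding part of the domain

We describe instances on a finite product $\Omega\times\Gamma$ and call the second coordinate the *color*. To hide the color, take a large $M$ and a uniformly random map $\kappa$ from $M|\Gamma|$ *labels* to $\Gamma$, with exactly $M$ labels per color. Replace each distribution $Q$ by

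$$Q^\kappa(\omega,y)=Q(\omega,\kappa(y))/M.$$

This preserves all distances and all masses of Scheffé sets.

In the *ideal experiment*, a sample from $Q$ is generated by drawing $(\omega,c)\sim Q$, giving the color $c$ to a uniformly random unused label $y$, and returning $(\omega,y)$. An unused label named by the learner receives an independent uniform color.

**Fact D.1.** *For a learner stopped after $q$ queries, the transcripts of the real and ideal experiments are within total variation distance $O(q^2/M)$.*

*Proof.* Given the history and the colors of the labels used so far, the rest of $\kappa$ is uniform. A sample repeats a used label with probability at most $q/M$. Otherwise its label is uniform among the unused ones, whatever $(\omega,c)$ is. The color of an unused label named by the learner is within $O(q/M)$ of uniform. Coupling the experiments step by step proves the claim. ∎

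Below, $o(1)$ refers to $M\to\infty$ with all other parameters fixed.

### D.2 Proof of Theorem 3(a)

Let $\Omega$ be a single point, and let the colors be the sign vectors $c=(c_2,\dots,c_n)$. Let $H_1$ be uniform, and let $H_i(c)=(1+2\Delta_ic_i)H_1(c)$. Then $d_{1i}=\Delta_i>\epsilon$. If $P=H_1$, the gaps are as required and only $H_1$ is acceptable. If $P=H_i$ with $i\ge2$, then $H_1$ is unacceptable.

Suppose that, for $P=H_1$ and every $\kappa$, the learner halts within $q$ queries with probability at least $3/4$. Stop it after $q$ queries and pass to the ideal experiment. For large $M$, it outputs $H_1$ with probability at least $1/2$ when $P=H_1$, and with probability at most $2\delta$ when $P=H_i$.

Under either kind of access, a query can be answered by reading at most two coordinates of one color. Let $Q_i$ be the number of samples from $P$ whose coordinate $i$ is read. These reads are the only observations whose conditional law differs between $P=H_1$ and $P=H_i$. Each contributes Kullback–Leibler divergence $-\frac12\ln(1-4\Delta_i^2)\le4\Delta_i^2$. The chain rule and data processing give

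$$4\Delta_i^2\,\mathbf E_{P=H_1}[Q_i]\ge\frac12\ln\frac1{2\delta}-\ln2=\frac12\ln\frac1{8\delta}.$$

Since $\sum_iQ_i\le2q$, we obtain $q\ge\frac1{16}\ln\frac1{8\delta}\sum_{i\ge2}\Delta_i^{-2}$. ∎

### D.3 Proof of Theorem 3(b)

Let $m=\lfloor\min\{n/4,1/(8\delta)\}\rfloor\ge1$, $U=[m]$, and $V=[n]\setminus U$. For an injection $\pi:U\to V$, call the sets $\{u,\pi(u)\}$ *couples*. Let $\Omega$ be the set of linear orders of $[n]$, and let $\Gamma=\{1,2,3\}$. Section D.4 proves the following lemma.

**Lemma D.2.** *For every $\pi$ and every member $o$ of a couple $\{o,o'\}$, there is an instance $I(\pi,o)$ on $\Omega\times\Gamma$ with these properties.*

1. *At each point $(\omega,c)$, the $n$ densities are distinct and are ordered according to $\omega$.*
2. *The marginal of $P$ on $\Omega$ does not depend on $\pi$ or $o$.*
3. *We have $H_k(S_{ij})=\Psi_\pi(k,i,j)$, unless $o\in U$ and $\{o,o'\}\subseteq\{k,i,j\}$. The value $\Psi_\pi(k,i,j)$ does not depend on $o$. It depends on $\pi$ only through which couple, if any, lies in $\{k,i,j\}$.*
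4. *If $o\in U$, all of $V$ is unacceptable. If $o\in V$, then $o'$ is unacceptable.*

Suppose that the learner halts within $q$ queries with probability at least $3/4$ on every instance, and stop it after $q$ queries. Define a *reference experiment* as follows. Choose $\pi$ uniformly. Answer comparisons using $\omega$ and mass queries using $\Psi_\pi$. Generate samples from the marginal in property 2, with fresh uniform labels. Say that $u\in U$ is *exposed* if some mass query involves both $u$ and $\pi(u)$.

**Each $u$ is likely to be exposed.** Given $\pi$, the reference experiment coincides with the ideal experiment for $I(\pi,\pi(u))$, for every $u\in U$. By property 4, each $u$ is therefore output with probability at most $\delta+o(1)$. The learner thus outputs a member of $V$ with probability at least $3/4-m\delta-o(1)\ge5/8-o(1)$.

Until $u$ is exposed, the reference experiment also coincides with the ideal experiment for $I(\pi,u)$, in which all of $V$ is unacceptable. Hence, for large $M$,

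$$\Pr[u\text{ is exposed}]\ge5/8-\delta-o(1)\ge1/2.$$

**Exposure is expensive.** By property 3, a mass query can be answered using at most two *probes* of the form "is $\pi(u)=v$?". Fix $u$, and condition on all randomness other than $\pi(u)$. Then $\pi(u)$ is uniform on $n-2m+1\ge n/2$ values. The sequence of probes at $u$ is fixed until one of them succeeds. So one of the first $\lfloor n/8\rfloor$ succeeds with probability at most $1/4$.

It follows that $u$ receives more than $n/8$ probes with probability at least $1/4$. Summing over $u$ gives $2q\ge mn/32$, so $q=\Omega(n\min\{n,1/\delta\})$. ∎

### D.4 Proof of Lemma D.2

We first build unnormalized measures. Almost every $z\in[0,1]^n$ orders $[n]$ by its coordinates, so a density on the cube induces a measure on $\Omega$. Let $\lambda$ be the uniform probability measure, and put $b_k=\mathbf 1[z_k>1/2]$. For a signed measure $\nu$ on $\Omega$, define

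$$\operatorname{bias}_\nu(i,j)=\nu(i\text{ is above }j)-\tfrac12\nu(\Omega).$$

This is linear in $\nu$ and antisymmetric in $(i,j)$.

**The core.** A couple is *opposed* if its two coordinates are drawn uniformly subject to lying on opposite sides of $1/2$. It is *free* if they are independent and uniform. Define a law $Z$ on the cube in three steps.

- If $o\in U$, the couple $\{o,o'\}$ is free. If $o\in V$, a fair coin decides whether it is opposed or free.
- Given these two coordinates, the other couples are drawn independently. They are all opposed if $z_o<1/2$, and all free otherwise.
- The remaining coordinates are independent and uniform.

Let $G_k=b_kZ$, a measure of mass $1/2$. On the region $z_o>1/2$, the density of $Z$ is at most $3/2$. Thus $G_o\le\frac32b_o\lambda$.

We claim that $G_k(i\text{ is above }j)=\mathbf E_Z[b_k\mathbf 1(z_i>z_j)]$ has the form required by property 3. If $\{k,i,j\}$ contains no couple, its coordinates are independent and uniform. If it is exactly a couple, that couple is opposed with probability $1/2$, outside the excluded case.

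It remains to treat $\{k,i,j\}=\{a,a',x\}$, where $\{a,a'\}$ is a couple that is not excluded. Given $z_x=y$, this couple is opposed with some probability $p(y)$ and is free otherwise:

- If $x=o$, then $p(y)=\mathbf 1[y<1/2]$.
- If $x=o'$ and $o\in V$, then $p(y)=\frac14+\frac12\mathbf 1[y>1/2]$.
- In all other cases, $p(y)=1/2$.

In each case $p(y)+p(1-y)=1$ almost everywhere. Now compare the conditional expectation of $b_k\mathbf 1(z_i>z_j)$ in the opposed and free cases. If $k=x$, the difference is zero. If $k\in\{a,a'\}$, it is

$$\pm\big(\min\{y,\tfrac12\}-\tfrac y2\big)=\pm\tfrac12\min\{y,1-y\}.$$

The difference is invariant under $y\mapsto1-y$. Integrating over $y$ therefore gives the same value as for $p\equiv1/2$, which proves the claim.

**The padding.** Define three measures on $\Omega$.

- The measure $\mu^-$ has mass $1/7$ and is induced by the uniform density on $\{z:z_o<1/4\}$.
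- The measure $\mu_1$ has mass $1/56$. It puts $o$ on top and orders the rest uniformly.
- The measure $\mu_2$ has mass $1/8$. It puts $o$ on top and, if $o\in V$, puts $o'$ at the bottom. Each other couple forms a block with $u$ directly above $\pi(u)$, and each remaining index forms a block by itself. The blocks are ordered uniformly.

Put $\mu=\mu_1+\mu_2-\mu^-$, $W=2\lambda-G_o$, and $W'=W+\mu$. Then $\mu(\Omega)=0$ and $\frac12\|\mu\|_1\le1/7$. Since $G_o+\mu^-\le\frac32\lambda$, both $W$ and $W'$ are nonnegative. Each has mass $3/2$.

Direct computation gives the following biases, where $j\notin\{o,o'\}$. Up to antisymmetry, all unlisted biases are zero.

| Ordered pair | $G_o$ | $\mu$ | $W'$ |
|---|---|---|---|
| $(o,j)$ | $1/8$ | $1/8$ | $0$ |
| $(u,\pi(u))$, a couple without $o$ | $0$ | $1/16$ | $1/16$ |
| $(o',o)$, if $o\in V$ | $-3/16$ | $-1/8$ | $1/16$ |
| $(o',j)$, if $o\in V$ | $-1/16$ | $-1/16$ | $0$ |
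| $(o,o')$, if $o\in U$ | $1/8$ | $1/8$ | $0$ |

For the $G_o$ column, note that $\mathbf E[b_oz_o]=3/8$. When $o\in V$, we also have $\mathbf E[b_o\mathbf 1(z_o>z_{o'})]=7/16$ and $\mathbf E[b_oz_{o'}]=3/16$. For the $\mu$ column, the bias of $o$ over any other index is $\frac1{112}+\frac1{16}+\frac3{56}=\frac18$.

So, outside the excluded case, $W'$ has bias $1/16$ on every $(u,\pi(u))$ and bias zero on pairs that are not couples.

**The distributions.** Fix one order with all of $U$ above $V$ and one with all of $V$ above $U$. Let $E_U$ and $E_V$ be point masses of weight $1/16$ on these two orders. Define measures on $\Omega\times\Gamma$ color by color:

| Color | $\tilde H_k$ | $\tilde P$ if $o\in U$ | $\tilde P$ if $o\in V$ |
|---|---|---|---|
| 1 | $G_k$ | $G_o$ | $G_o$ |
| 2 | $E_U$ if $k\in U$, and $E_V$ if $k\in V$ | $E_U$ | $E_V$ |
| 3 | $W'+E_V$ | $W+E_V$ | $W+E_U$ |

Each has mass $17/8$. Let $R_k$ be the distribution on $\Omega\times\Gamma$ proportional to the position of $k$ in $\omega$, counted from the bottom. Its normalizing constant does not depend on $k$. With $\xi=1/2000$, set

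$$H_k=(1-\xi)\tfrac8{17}\tilde H_k+\xi R_k,\qquad P=\tfrac8{17}\tilde P.$$

**Verifying the properties.** If $i$ is above $j$ in $\omega$, then $\tilde H_i\ge\tilde H_j$ and $R_i>R_j$ at $(\omega,c)$. This gives property 1. The marginal of $\tilde P$ on $\Omega$ is always $2\lambda+E_U+E_V$, which gives property 2. We checked property 3 for $G_k$ and $W'$, and the other components do not depend on $\pi$ or $o$.

For property 4, note that $\tilde P$ agrees with $\tilde H_o$ on colors 1 and 2, while all the $\tilde H_k$ agree on color 3. Therefore $\frac12\|\tilde H_k-\tilde P\|_1=\tilde d+\tilde r$, where

$$\tilde d=\tfrac12\|\tilde H_k-\tilde H_o\|_1,\qquad\tilde r=\tfrac12\|\tilde H_o-\tilde P\|_1.$$

The function $b_k-b_o$ does not change sign among points that induce the same order. So color 1 contributes exactly $\frac12\Pr_Z[b_k\ne b_o]$ to $\tilde d$. There are two cases.

- If $o\in U$ and $k\in V$, then $\tilde d=\frac14+\frac1{16}$ and $\tilde r\le\frac17$.
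- If $o\in V$ and $k=o'$, then $\tilde d=\frac38+\frac1{16}$ and $\tilde r\le\frac17+\frac1{16}$.

In both cases $\tilde d-2\tilde r\ge3/112$. Mixing in $R_k$ changes each distance to $P$ by at most $\xi$. Hence

$$r_k-3\,\mathsf{OPT}\ge r_k-3r_o\ge\frac8{17}\cdot\frac3{112}-4\xi>\frac1{100}\ge\epsilon,$$

and $H_k$ is unacceptable. ∎
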